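\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Uup}{\cU_{\uparrow}}
\newcommand{\Uall}{\cU_{\mathrm{all}}}
\newcommand{\Peff}{\cP_{\mathrm{eff}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Rao-Blackwellization of e-variables beyond sufficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a necessary and sufficient condition for every e-variable to be dominated, for all concave utilities at once, by an e-variable that depends only on a given statistic. The condition is a randomization criterion that is strictly weaker than sufficiency. It applies to an arbitrary null and a dominated alternative, allows for nuisance parameters, and gives the exact factor that is lost when domination fails. We also show that a statistic which preserves the power of every test can lose a factor of up to $m$ when there are $m$ null distributions, that this bound is sharp, and that admissible e-variables determine the coarsest reduction that loses nothing.
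\end{abstract}

\section{Introduction}

The theorem of \citet{rao} and \citet{blackwell47} justifies discarding everything in the data except a sufficient statistic. \citet{deroos} proved its counterpart for e-variables, that is, for $[0,\infty]$-valued random variables with mean at most one under each null distribution \citep{grunwald,ramdaswang}. Their Theorem~1 says that if $S$ is sufficient for the null and the alternative together, then for every e-variable $E$ the conditional expectation $G=\E[E\mid S]$ is an e-variable, and $\E_\theta[f(G)]\ge \E_\theta[f(E)]$ for every parameter $\theta$ and every concave $f$ for which both sides are defined.

Sufficiency demands more than this conclusion needs. A sufficient statistic must retain whatever distinguishes one null distribution from another, whereas an e-variable only has to satisfy an inequality under each of them. In this article we find the exact condition. Informally, sufficiency asks for one Markov kernel that rebuilds the law of the data from $S$ under every parameter. Our condition lets the kernel depend on both the null and the alternative distribution, and lets it send a null distribution to a different one. Although many kernels are then involved, a single function of $S$ is valid under all nulls and dominates $E$ under all alternatives. In general it is not a conditional expectation.

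The result is quantitative and applies to every statistic. It identifies the least $c$ such that each e-variable is dominated by $c$ times an e-variable based on $S$. It also covers worst-case utility over a nuisance parameter, as in the GROW (growth-rate optimal in the worst case) criterion of \citet{grunwald}.

Several particular reductions are known to preserve optimal e-variables. \citet{perez} treat group invariance for the log-utility, and \citet{saha} treat least favourable pairs. Optimal e-variables and their values for a fixed utility are studied by \citet{larsson}, \citet{koning} and \citet{ram}. Our criterion is modelled on those of \citet{blackwell53} and \citet{lecam}, which concern all decision problems and therefore lead back to sufficiency; see \citet{deheide} for a recent account. Kernels that preserve a hypothesis but not its individual members go back to the partial sufficiency of \citet{hajek}. The closest technique comes from finance. For a single probability measure, \citet{dybvig}, \citet{jouini} and \citet{bernard} study the cheapest payoff that all risk-averse agents prefer to a given one. The minimax exchange between payoffs and pricing measures in the last two papers is the idea behind our Lemma~\ref{lem:glue}, which carries it over to composite alternatives. To our knowledge, none of these works characterizes the statistics for which the conclusion of \citet{deroos} holds against a given alternative.

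\section{An exact Rao-Blackwell theorem for e-variables}
\subsection{Preliminaries}

The null $\cP$ is any nonempty set of probability measures on $(\Omega,\cF)$. For measurable $h\ge0$, put $\rho(h)=\sup_{P\in\cP}\E_P[h]$. We write $\nu(h)$ for $\int h\,d\nu$, and call a measurable function with values in $[0,1]$ a \emph{test}. Fix a statistic $S$ and let $\cS=\sigma(S)$; any sub-$\sigma$-field would do equally well. Let $\cE$ be the set of e-variables, and $\cE_c(\cS)$ the set of $\cS$-measurable $G:\Omega\to[0,\infty]$ with $\rho(G)\le c$.

The alternative is a union $\cQ=\bigcup_{\delta\in\Delta}\cQ_\delta$ of nonempty convex sets of probability measures, and it may overlap the null. We assume that some probability measure $\mu$ dominates $\cQ$. It need not dominate $\cP$. In the \emph{pointwise setting}, each $\cQ_\delta$ is a singleton. In general, $\delta$ is a parameter of interest and $\cQ_\delta$ consists of mixtures over a nuisance parameter.

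A \emph{utility} is a concave $f:(0,\infty)\to\R$, extended to $0$ and $\infty$ by taking limits. Let $\Uall$ be the set of utilities that are bounded above, and $\Uup$ the set of its nondecreasing members. These are continuous concave maps from $[0,\infty]$ to $[-\infty,\infty)$. We use $\cU$ for either class, and define
\[
U_\delta(f,E)=\inf_{Q\in\cQ_\delta}\E_Q[f(E)],\qquad f\in\cU .
\]
This is concave in $E$. It is unchanged by adding mixtures to $\cQ_\delta$, so the convexity of $\cQ_\delta$ is no restriction. We say that $G$ \emph{dominates} $E$, written $G\succeq E$, if $U_\delta(f,G)\ge U_\delta(f,E)$ for all $\delta\in\Delta$ and $f\in\cU$.

A \emph{kernel} means a Markov kernel $K$ from $(\Omega,\cS)$ to $(\Omega,\cF)$. Thus $Kh(\omega)=\int h\,dK(\omega,\cdot)$ is $\cS$-measurable, and $\nu K$ is defined by $\nu K(h)=\nu(Kh)$.

Finally, a \emph{splitting} is a finite list $(\delta_i,Q_i,\nu_i)_{i\le k}$ in which $Q_i\in\cQ_{\delta_i}$, each $\nu_i$ is a finite measure on $\cS$ with $\nu_i\ll Q_i|_\cS$, and
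\begin{equation}\label{eq:split}
\sum_{i}\nu_i(\psi)\le\rho(\psi)\quad\text{for all $\cS$-measurable tests }\psi .
\end{equation}
When $\cU=\Uall$, the $\nu_i$ are allowed to be signed. A typical splitting takes the law of $S$ under a mixture of nulls, cuts it into pieces, and assigns each piece to an alternative.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $\cU$ be $\Uup$ or $\Uall$, and let $c\in[1,\infty)$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $E\in\cE$ there is $G\in\cE_c(\cS)$ with $G\succeq E$.
\item[(ii)] For all $k$, all $\delta_1,\dots,\delta_k\in\Delta$ and all $f_1,\dots,f_k\in\cU$,
\[
\sup_{G\in\cE_c(\cS)}\sum_i U_{\delta_i}(f_i,G)\ \ge\ \sup_{E\in\cE}\sum_i U_{\delta_i}(f_i,E).
\]
\item[(iii)] For every splitting and every $\varepsilon>0$ there are kernels $K_1,\dots,K_k$ such that $Q_iK_i\in\cQ_{\delta_i}$ for each $i$ and
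\[
\sum_i\nu_iK_i(\varphi)\le c\,\rho(\varphi)+\varepsilon\quad\text{for all tests }\varphi .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use the lemmas of Appendix~\ref{app:lemmas}. It is clear that (i) implies (ii).

\emph{(ii) implies (i).} Let $E\in\cE$ be bounded, and let $(\delta_i,f_i,a_i)_{i\le k}$ have real $a_i<w_i:=U_{\delta_i}(f_i,E)$. By Lemma~\ref{lem:finite} it suffices to show that $a=(a_i)$ lies in
\[
V=\{v\in\R^k:\ \text{some } G\in\cE_c(\cS)\text{ has }U_{\delta_i}(f_i,G)\ge v_i\text{ for all }i\}.
\]
This set is nonempty, convex, bounded above, and closed under decreasing a coordinate. If $a\notin V$, separation gives a nonzero $\lambda\ge0$ with $\sup_{v\in V}\lambda\cdot v\le\lambda\cdot a<\lambda\cdot w$. Since $V$ is bounded above, the inequality $\sup_V\lambda\cdot v<\lambda\cdot w$ survives a small increase of every $\lambda_i$, so we may assume all $\lambda_i>0$. Then (ii) fails for the utilities $\lambda_if_i$.

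\emph{(iii) implies (i).} Let $E\in\cE$ be bounded by $M$, fix a splitting and $\varepsilon>0$, and put $g_i=K_iE$. By Jensen's inequality, $\E_{Q_i}[f(g_i)]\ge\E_{Q_iK_i}[f(E)]\ge U_{\delta_i}(f,E)$ for all $f\in\cU$. Taking $\varphi=E/M$ gives $\sum_i\nu_i(g_i)\le c+M\varepsilon$. Lemma~\ref{lem:glue} now yields (i).

\emph{(i) implies (iii).} Fix a splitting, and let $N$ be the set of all $\sum_i\nu_iK_i$ with $Q_iK_i\in\cQ_{\delta_i}$ for each $i$. It is convex, and nonempty because we may take $K_i(\omega,\cdot)=Q_i$. Its members are absolutely continuous with respect to $\mu$, since $\nu_iK_i\ll Q_iK_i\ll\mu$.

First fix a test $\varphi$ and $r>\rho(\varphi)$. Then $E=\varphi/r$ is an e-variable bounded by $M=1/r$. Take $G\succeq E$ in $\cE_c(\cS)$. We may replace $G$ by $G\wedge M$. For $\Uup$ this follows by considering the utilities $f(\cdot\wedge M)$. For $\Uall$, the utility $-(x-M)^+$ shows that $G\le M$ almost surely under every alternative. Lemma~\ref{lem:kernel} and \eqref{eq:split} give $\inf_{\nu\in N}\nu(E)\le\sum_i\nu_i(G)\le c$. Letting $r\downarrow\rho(\varphi)$,
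\begin{equation}\label{eq:each}
\inf_{\nu\in N}\nu(\varphi)\le c\,\rho(\varphi).
\end{equation}

It remains to choose one $\nu$ for all $\varphi$. Let $\Phi$ be the set of $\mu$-equivalence classes of tests, which is convex and weakly compact in $L^2(\mu)$. Each $\nu\in N$ is weakly continuous on $\Phi$, as is seen by approximating its density in $L^1(\mu)$ by bounded functions. Let $\bar\rho(\varphi)$ be the infimum of $\rho$ over the tests in the class $\varphi$. This function is convex. If $\varphi_n\to\varphi$ $\mu$-almost surely, choose representatives with $\rho(\varphi_n)\le\bar\rho(\varphi_n)+1/n$. Their lower limit represents $\varphi$, so Fatou's lemma gives $\bar\rho(\varphi)\le\liminf\bar\rho(\varphi_n)$. Hence $\bar\rho$ is lower semicontinuous in $L^2(\mu)$ and, by convexity, weakly so.

The function $\nu(\varphi)-c\bar\rho(\varphi)$ is therefore concave and upper semicontinuous on the compact convex set $\Phi$. On the convex set $N$ it is affine and continuous in total variation. Under these conditions the minimax theorem of \citet{sion} gives
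\[
\inf_{\nu\in N}\sup_{\varphi\in\Phi}\{\nu(\varphi)-c\bar\rho(\varphi)\}=\sup_{\varphi\in\Phi}\inf_{\nu\in N}\{\nu(\varphi)-c\bar\rho(\varphi)\}.
\]
The right side is at most zero by \eqref{eq:each}. Since $\bar\rho\le\rho$, (iii) follows.
\end{proof}

We call the least $c\ge1$ for which these statements hold the \emph{price} $\kappa(S)$, and set $\kappa(S)=\infty$ if there is none. Statement (iii) shows that a finite infimum is attained. We call $S$ \emph{lossless} if $\kappa(S)=1$.

\begin{remark}
In the pointwise setting, the restriction to utilities bounded above is immaterial. Any other utility $f$ is nondecreasing. Applying $G\succeq E$ to $f\wedge n$ and letting $n\to\infty$ gives $\E_Q[f(G)]\ge\E_Q[f(E)]$ whenever both sides are defined. So (i) with $c=1$ and $\cU=\Uall$ says that $S$ delivers the utility comparison of \citet{deroos} under every $Q\in\cQ$. If $S$ is sufficient, with a common regular conditional distribution $K$, then (iii) holds with $K_i=K$ and $\varepsilon=0$, because $\sum_i\nu_i(K\varphi)\le\rho(K\varphi)=\rho(\varphi)$.
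\end{remark}

\begin{remark}
The theorem of \citet{deroos} needs no dominating measure, but our equivalence does. On $[0,1]\times\{0,1\}$, let the null be uniform on $[0,1]\times\{0\}$, let the alternatives be the point masses at $(x,1)$, and let $S$ be the first coordinate. In the pointwise setting (ii) holds with $c=1$, because finitely many values of $G$ can be chosen freely. Yet the e-variable equal to $\infty$ on $[0,1]\times\{1\}$ and $0$ elsewhere is dominated by no function of $S$ other than $G\equiv\infty$.
\end{remark}

In the following example the kernels depend on the alternative.

\begin{example}\label{ex:binary}
The data are $(S,Y)$ with $Y\mid S\sim\mathrm{Ber}(p(S))$, where $p$ is an unknown measurable function with values in $[a,b]\subset(0,1)$ and $a<b$. Under the null $S\sim\pi$, and under the alternative the law of $S$ lies in some dominated family. Then $S$ is sufficient for neither hypothesis, but it is lossless in the pointwise setting for $\Uup$.

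Indeed, given a splitting, let $K_i$ keep $S$ and draw $Y$ using the function $p_i$ of $Q_i$, so that $Q_iK_i=Q_i$. By \eqref{eq:split}, the densities $w_i=d\nu_i/d\pi$ exist and sum to at most one. Hence $\sum_i\nu_iK_i$ is bounded by the null distribution with $p=\sum_iw_ip_i+(1-\sum_iw_i)a$, and (iii) holds.
\end{example}

From now on $\cU=\Uup$ unless we say otherwise.

\subsection{Comparison with power}

For a simple alternative $Q$, the price can be read from Neyman-Pearson curves. For a $\sigma$-field $\cG\subset\cF$, let $\Peff(\cG)$ be the set of measures $\nu$ on $\cG$ with $\nu(\varphi)\le\rho(\varphi)$ for all $\cG$-measurable tests. This is the effective null of \citet{larsson}, and it contains all mixtures of nulls. For $\nu\in\Peff(\cG)$, the least size needed for power $t$ is
\[
\alpha_\nu(t)=\inf\{\nu(\varphi):\varphi\text{ is a $\cG$-measurable test and }Q(\varphi)\ge t\}.
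\]

\begin{corollary}\label{cor:roc}
Let $\cQ=\{Q\}$ and $c\in[1,\infty)$. Then $\kappa(S)\le c$ if and only if for every $\nu\in\Peff(\cS)$ there is $R\in\Peff(\cF)$ such that $\alpha_\nu(t)\le c\,\alpha_R(t)$ for all $t\in[0,1]$.
\end{corollary}

The proof is in Appendix~\ref{app:roc}. With $c=1$, the condition says that each null observed through $S$ is at least as easy to tell from $Q$ as \emph{some} null observed in full.

The same $R$ must serve for all $t$, and Theorem~\ref{thm:main} involves several alternatives at once. One might hope that it is enough to examine one level, or one alternative, at a time. The next theorem, proved in Appendix~\ref{app:gap}, gives the exact worst-case error of each shortcut. Say that $S$ \emph{preserves power} if for every test $\varphi$ some $\cS$-measurable test $\psi$ has $\rho(\psi)\le\rho(\varphi)$ and $Q(\psi)\ge Q(\varphi)$.

\begin{theorem}\label{thm:gap}
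We have $\kappa(S)\le m$ in each of the following cases.
\begin{enumerate}
\item[(a)] The null has $m$ elements, the alternative is simple, and $S$ preserves power.
\item[(b)] The setting is pointwise with $m$ alternatives, and $S$ is lossless against each of them separately.
\end{enumerate}
In both cases and for every $m$, the constant $m$ cannot be lowered.
\end{theorem}

\subsection{Admissibility}

\citet{deroos} ask for a notion of admissibility that fits their theorem. Work in the pointwise setting, and call $E\in\cE$ \emph{admissible} if every $G\in\cE$ with $G\succeq E$ also satisfies $E\succeq G$. A dominated family is dominated by a countable mixture of its own members \citep{halmos}, and here we take $\mu$ to be such a mixture of alternatives.

\begin{theorem}\label{thm:adm}
Every e-variable is dominated by an admissible one. A statistic is lossless if and only if every admissible e-variable is $\mu$-almost surely equal to an $\cS$-measurable e-variable. If $\mu$ also dominates $\cP$, the admissible e-variables generate the smallest lossless $\sigma$-field, up to $\mu$-null sets.
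\end{theorem}

See Appendix~\ref{app:adm} for the proof. This $\sigma$-field plays the part of the minimal sufficient $\sigma$-field, and we show next that it can be much smaller.

\section{Applications}
\subsection{Setup}

We apply Theorem~\ref{thm:main} in two ways. In the pointwise setting, we use (ii) to find the coarsest lossless statistic when one null distribution is least favourable for all alternatives. In the worst-case setting, we use (iii) to remove a location parameter.

\subsection{Least favourable nulls}

\begin{corollary}\label{cor:lfd}
In the pointwise setting, let $P_0\in\Peff(\cF)$ be a probability measure with respect to which each $Q\in\cQ$ has a finite density $L_Q$. Suppose that
\[
\E_P[h(L_{Q_1},\dots,L_{Q_k})]\le\E_{P_0}[h(L_{Q_1},\dots,L_{Q_k})]
\]
for all $P\in\cP$, all $Q_1,\dots,Q_k\in\cQ$ and all measurable, coordinatewise nondecreasing $h\ge0$. If every $L_Q$ is $\cS$-measurable, then $S$ is lossless. Conversely, if $S$ is lossless, then every $L_Q$ is $P_0$-almost surely equal to an $\cS$-measurable function.
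\end{corollary}

The proof is in Appendix~\ref{app:lfd}. For a simple null that dominates the alternative, the corollary and the factorization criterion show that lossless and sufficient statistics coincide. For composite nulls they differ even in Gaussian models.

\begin{example}\label{ex:gauss}
Let $X\sim N(\theta,I_d)$ with $0\in\Theta_0$ and $\langle\theta_0,\theta_1\rangle\le0$ for all $\theta_0\in\Theta_0$ and $\theta_1\in\Theta_1$. Take $P_0=N(0,I_d)$. Shifting $X$ by $\theta_0$ multiplies each likelihood ratio by $\exp\langle\theta_0,\theta_1\rangle\le1$. So the projection of $X$ on the span of $\Theta_1$ is the coarsest lossless statistic, whereas the minimal sufficient statistic is the projection on the span of $\Theta_0\cup\Theta_1$.

Conditioning does not achieve this reduction. Let $\Theta_0=\{(0,0),(-1,1)\}$ and $\Theta_1=\{(t,0):t>0\}$, so that $X_1$ is lossless. The variable $E=\exp(-X_1-X_2-1)$ has mean one under both nulls. Its conditional expectation given $X_1$ under the alternative is $\exp(-X_1-1/2)$, whose mean under $(-1,1)$ is $e$. By completeness of $X_1$ under the alternative, any single kernel that preserves all the alternatives sends $E$ to this same invalid variable.
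\end{example}

As another instance, take $Y\sim N(X\beta,\sigma^2I_n)$ with the null $\sigma=\sigma_0$ and $\beta$ free. Let the alternatives be $(\beta_1,\sigma)$ with $\beta_1$ fixed and $\sigma<\sigma_0$, and use the least favourable null $P_0=N(X\beta_1,\sigma_0^2I_n)$ of \citet{lehmann}. Each likelihood ratio decreases strictly in $\|Y-X\beta_1\|^2$. Under the null this is a scaled noncentral chi-squared variable, stochastically smallest at $\beta=\beta_1$. It is therefore the coarsest lossless statistic, whatever the dimension of $\beta$.

\subsection{Location nuisance parameters}

Let the data be an independent pair $(S,T)$ with $T\in\R^d$, where $S\sim\pi_\delta$ and $T-\xi\sim\tau_\delta$ under $P_{\delta,\xi}$. The null is $\delta=\delta_0$ with $\xi\in\R^d$ free. Let $\cQ_\delta$ consist of all mixtures of $P_{\delta,\xi}$ over $\xi$, and assume that $\cQ$ is dominated. Then $S$ is lossless for $\Uall$, by the averaging idea of the Hunt-Stein theorem.

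To see this, let $W_r$ be uniform on $[-r,r]^d$. Given a splitting, let $K_i$ keep $S$ and draw $T$ independently from $W_r*\tau_{\delta_i}$, so that $Q_iK_i\in\cQ_{\delta_i}$. For each $\delta$, the total variation distance between $W_r*\tau_\delta$ and $W_r$ tends to zero as $r\to\infty$. Hence, uniformly over tests $\varphi$,
\[
\sum_i\nu_iK_i(\varphi)=\sum_i\nu_i(\psi)+o(1),\qquad \psi(s)=\int\varphi(s,t)\,d(W_r*\tau_{\delta_0})(t).
\]
By \eqref{eq:split}, $\sum_i\nu_i(\psi)\le\pi_{\delta_0}(\psi)$. This is the mean of $\varphi$ under a mixture of nulls, so it is at most $\rho(\varphi)$, and (iii) holds.

The log-utility is covered too, provided that $\KL(P_{\delta,0}\|P_{\delta_0,0})<\infty$. Let $L=dP_{\delta,\xi}/dP_{\delta_0,\xi}$, whose law under $P_{\delta,\xi}$ does not depend on $\xi$. For $E\in\cE$ we have $\E_{\delta,\xi}[E/L]\le1$ and $1+E/M^2\le(1+E/(ML))(1+L/M)$. Therefore
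\[
\E_{\delta,\xi}[\log(1+E/M^2)]\le 1/M+\E_{\delta,\xi}[\log(1+L/M)]\to0
\]
as $M\to\infty$, uniformly in $\xi$. Taking $G\succeq E$ in $\cE_1(\cS)$ and using the utility $\log(x\wedge M^2)$, we get
\[
\inf_\xi\E_{\delta,\xi}[\log E]\le\E_{\pi_\delta}[\log(G\wedge M^2)]+o(1)\le\KL(\pi_\delta\|\pi_{\delta_0})+o(1).
\]
Thus the likelihood ratio of $S$ is GROW, in line with \citet{perez}.

After reduction by sufficiency, the variance test and the Pareto test of \citet{deroos} both have this form. In the first, $(S,T)=(\hat\sigma^2,\hat\beta)$. In the second, $S=\sum_i\log(X_i/X_{(1)})$ and $T=\log X_{(1)}$, and $\tau_\alpha$ is exponential with rate $n\alpha$. Each e-variable is thus dominated in the worst case by one function of $S$, for all effect sizes and all $f\in\Uall$. In particular, their GROW result for the Pareto shape holds for every $n\ge2$ without their assumption $n\alpha_1>1$.

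\section{Discussion}

Theorem~\ref{thm:main} settles when a reduction is harmless for e-variables against a dominated alternative, and what it costs otherwise. Unlike conditioning, it produces the improved e-variable by separation and compactness, and gives no formula for it. Computing that e-variable in specific models is a natural next step. Another is to find a criterion for undominated alternatives, where conditions involving only finitely many alternatives at a time cannot suffice.

\appendix
\section*{Appendix}
Appendix~\ref{app:lemmas} proves the four lemmas behind Theorem~\ref{thm:main}. Appendix~\ref{app:proofs} gives the remaining proofs.

\section{Compactness and separation}\label{app:lemmas}

Let $u(x)=1-e^{-x}$, which lies in $\Uup$. For $x,y\in[0,\infty]$,
\begin{equation}\label{eq:mid}
u\Bigl(\frac{x+y}2\Bigr)-\frac{u(x)+u(y)}2=\frac12\bigl(e^{-x/2}-e^{-y/2}\bigr)^2 .
\end{equation}
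The first lemma is the convex compactness argument of \citet{delbaen} and \citet{zitkovic}. We include it because the limit must also be valid under nulls that $\mu$ does not dominate.

\begin{lemma}\label{lem:compact}
Let $\mathcal D$ be a nonempty family of nonempty convex subsets of $\cE_c(\cS)$ such that the intersection of any two members contains a member. Then some $G\in\cE_c(\cS)$ is, for every $D\in\mathcal D$, the $\mu$-almost sure limit of a sequence in $D$. Moreover, $\E_\mu[u(G)]=s:=\inf_{D\in\mathcal D}\sup_{H\in D}\E_\mu[u(H)]$.
\end{lemma}
\begin{proof}
Choose $D_1\supset D_2\supset\cdots$ in $\mathcal D$ with $\sup_{H\in D_n}\E_\mu[u(H)]\le s+4^{-n}$. Call $H$ \emph{$n$-good} if $H\in D_n$ and $\E_\mu[u(H)]\ge s-4^{-n}$. Every $D\in\mathcal D$ contains an $n$-good element, because $D\cap D_n$ contains a member of $\mathcal D$. An $(n+1)$-good element is $n$-good. By \eqref{eq:mid} and convexity of $D_n$, any two $n$-good elements satisfy $\|e^{-H/2}-e^{-H'/2}\|_{L^2(\mu)}\le2^{1-n}$.

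These bounds are summable. So every sequence whose $n$th term $H_n$ is $n$-good converges $\mu$-almost surely in $[0,\infty]$, and the limit does not depend on the sequence. Fix one such sequence and set $G=\liminf H_n$ everywhere. Fatou's lemma under each $P\in\cP$ gives $\rho(G)\le c$, and bounded convergence gives $\E_\mu[u(G)]=s$.
\end{proof}

\begin{lemma}\label{lem:finite}
Suppose that for every bounded $E\in\cE$ and every finite list $(\delta_i,Q_i,f_i,a_i)$ with $Q_i\in\cQ_{\delta_i}$, $f_i\in\cU$ and real $a_i<U_{\delta_i}(f_i,E)$, some $G\in\cE_c(\cS)$ has $\E_{Q_i}[f_i(G)]\ge a_i$ for all $i$. Then statement (i) of Theorem~\ref{thm:main} holds.
\end{lemma}
\begin{proof}
Let $E\in\cE$ and $f\in\cU$. If $f$ is nondecreasing, then $f(E\wedge M)\ge f(E)-(f(\infty)-f(M))$. Otherwise $f$ is eventually decreasing, and $f(E\wedge M)\ge f(E)$ for large $M$. In both cases $\liminf_MU_\delta(f,E\wedge M)\ge U_\delta(f,E)$, so the hypothesis extends to unbounded $E$.

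For each list, the $G$ that satisfy its inequalities form a nonempty convex set. Concatenating lists intersects these sets, so Lemma~\ref{lem:compact} applies. Its limit $G$ satisfies the inequalities of every list by Fatou's lemma, since $Q_i\ll\mu$ and $f_i$ is continuous and bounded above. Hence $G\succeq E$.
\end{proof}

\begin{lemma}\label{lem:glue}
Suppose that for every $M>0$, every $E\in\cE$ bounded by $M$, every splitting and every $\varepsilon>0$, there are $\cS$-measurable $g_i:\Omega\to[0,M]$ with $\sum_i\nu_i(g_i)\le c+\varepsilon$ and
\begin{equation}\label{eq:local}
\E_{Q_i}[f(g_i)]\ge U_{\delta_i}(f,E)\quad\text{for all $i$ and all $f\in\cU$}.
\end{equation}
Then statement (i) of Theorem~\ref{thm:main} holds.
\end{lemma}
\begin{proof}
Fix $E\le M$ and $(\delta_i,Q_i)_{i\le k}$, and work in the Hilbert space $\prod_iL^2(\cS,Q_i)$. Let $C$ be the set of $(g_i)$ with $0\le g_i\le M$ that satisfy \eqref{eq:local}. It contains the constants $(\E_{Q_i}[E])_i$. It is convex, bounded and, by Fatou's lemma, closed. So it is weakly compact.

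Let $B$ be the set of $(g_i)$ for which some $G\in\cE_c(\cS)$ satisfies $g_i\le G$, $Q_i$-almost surely, for every $i$. When $\cU=\Uall$, require $g_i=G$ instead. The set $B$ is convex and contains $0$. It is also closed: pass to a subsequence that converges almost surely in each coordinate, and take the lower limit of the corresponding $G_n$.

A point of $B\cap C$ gives $G\in\cE_c(\cS)$ with $\E_{Q_i}[f(G)]\ge U_{\delta_i}(f,E)$ for all $i$ and $f$, which suffices by Lemma~\ref{lem:finite}. Suppose instead that $B\cap C$ is empty. Strict separation gives $Z_i\in L^2(\cS,Q_i)$ and $t$ with
\[
0\le\sup_{g\in B}\sum_i\E_{Q_i}[Z_ig_i]<t<\min_{g\in C}\sum_i\E_{Q_i}[Z_ig_i].
\]
If $\cU=\Uup$, then $B$ contains all nonpositive vectors, which forces $Z_i\ge0$. Define $d\nu_i=(c/t)Z_i\,dQ_i$ on $\cS$. For an $\cS$-measurable test $\psi$ and $r>\rho(\psi)$, the vector with all coordinates $c\psi/r$ lies in $B$, so $\sum_i\nu_i(\psi)<r$. Thus $(\delta_i,Q_i,\nu_i)$ is a splitting. But $\min_{g\in C}\sum_i\nu_i(g_i)>c$, contrary to the hypothesis.
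\end{proof}

\begin{lemma}\label{lem:kernel}
Let $E,G:\Omega\to[0,M]$ be measurable, with $G$ being $\cS$-measurable. Let $Q\in\cQ_\delta$, and suppose that $\E_Q[f(G)]\ge U_\delta(f,E)$ for all $f\in\cU$. Let $Z\in L^1(\cS,Q)$, with $Z\ge0$ if $\cU=\Uup$. Then
\[
\inf\{\E_Q[Z\cdot KE]:QK\in\cQ_\delta\}\le\E_Q[ZG].
\]
\end{lemma}
\begin{proof}
Both sides are $M$-Lipschitz in $Z\in L^1$. We may therefore assume that $Z=z_j$ on $A_j$, where $A_1,\dots,A_n\in\cS$ partition $\Omega$ and $q_j=Q(A_j)>0$. For a probability vector $r$, let
\[
v(r)=\inf\Bigl\{\sum_jz_jR_j(E):\ R_j\text{ measures on }\cF,\ R_j(\Omega)=r_j,\ \sum_jR_j\in\cQ_\delta\Bigr\}.
\]
Measures that are feasible for $r=q$ define a kernel by $K(\omega,\cdot)=R_j/q_j$ on $A_j$. It satisfies $QK=\sum_jR_j$ and $\E_Q[Z\cdot KE]=\sum_jz_jR_j(E)$. So it suffices to show that $v(q)\le\E_Q[ZG]$.

The function $v$ is finite, and it is convex because $\cQ_\delta$ is. Since $q$ is in the relative interior of the simplex, there is $\lambda\in\R^n$ with $v(r)-\lambda\cdot r\ge v(q)-\lambda\cdot q$ for all $r$. Put $f(x)=\min_j(z_jx-\lambda_j)$. Capping $f$ at its maximum over $[0,M]$ gives a member of $\cU$ that agrees with $f$ on $[0,M]$.

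For $Q'\in\cQ_\delta$, let $R_j$ be the restriction of $Q'$ to the event that $j$ is the first index attaining the minimum in $f(E)$, and let $r_j=R_j(\Omega)$. Then
\[
\E_{Q'}[f(E)]=\sum_jz_jR_j(E)-\lambda\cdot r\ge v(q)-\lambda\cdot q .
\]
Consequently $v(q)-\lambda\cdot q\le U_\delta(f,E)\le\E_Q[f(G)]\le\E_Q[ZG]-\lambda\cdot q$, where the last step uses $f(G)\le z_jG-\lambda_j$ on $A_j$.
\end{proof}

\section{Omitted proofs}\label{app:proofs}
\subsection{Proof of Corollary~\ref{cor:roc}}\label{app:roc}

Suppose that $\kappa(S)\le c$, and let $\nu\in\Peff(\cS)$. Removing the part of $\nu$ that is singular to $Q|_\cS$ does not change $\alpha_\nu$, so assume that $d\nu=Z\,dQ$. By Theorem~\ref{thm:main} there are kernels $K_n$ with $QK_n=Q$ and $\nu K_n(\varphi)\le c\rho(\varphi)+1/n$ for all tests $\varphi$. For all $A\in\cF$ and $a>0$,
\[
\nu K_n(A)\le aQ(A)+\E_Q[(Z-a)^+],
\]
so the densities of the $\nu K_n$ are uniformly integrable. By the Dunford-Pettis theorem, a subsequence converges weakly in $L^1(Q)$. Write the limiting measure as $cR$; then $R\in\Peff(\cF)$. If $Q(\varphi)\ge t$, then $K_n\varphi$ is an $\cS$-measurable test of power at least $t$. Hence $\alpha_\nu(t)\le\nu K_n(\varphi)$, and in the limit $\alpha_\nu(t)\le cR(\varphi)$.

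For the converse we verify the hypothesis of Lemma~\ref{lem:glue} with all $g_i$ equal. Given a splitting, let $R$ correspond to $\nu=\sum_i\nu_i$. Given $E\le M$ and $\eta>0$, choose a simple function $E'$ with $E\le E'\le(E+\eta)\wedge M$. Write $E'=\sum_{l=1}^na_l\ind_{A_l}$ with $a_l>0$ and nonempty sets $A_1\supset\dots\supset A_n$. There are $\cS$-measurable tests with $Q(\psi_l)\ge Q(A_l)$ and $\nu(\psi_l)\le cR(A_l)+\eta$. Then $g=\sum_la_l\psi_l$ satisfies $g\le M$ and $\nu(g)\le c(1+\eta)+M\eta$.

Let $f\in\Uup$ have $f(0)$ finite, and put $t_l=a_1+\dots+a_l$ and $d_l=f(t_l)-f(t_{l-1})\ge0$, with $t_0=0$. For $y\in[0,1]^n$,
\[
f\Bigl(\sum_la_ly_l\Bigr)\ge f(0)+\sum_ld_ly_l .
\]
At vertices of the cube this follows by telescoping, because $f(x+a_l)-f(x)\ge d_l$ for $x\le t_{l-1}$. Elsewhere it follows by concavity. Thus
\[
\E_Q[f(g)]\ge f(0)+\sum_ld_lQ(A_l)=\E_Q[f(E')]\ge\E_Q[f(E)].
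\]
If $f(0)=-\infty$, replace $f$ on $[0,1/j]$ by its right tangent at $1/j$ and let $j\to\infty$, using monotone convergence. This proves \eqref{eq:local}. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

\emph{Upper bounds.} In (a), let $R$ be the uniform mixture of the nulls and let $\nu\in\Peff(\cS)$. For a test $\varphi$, the test $\psi$ given by power preservation has $\nu(\psi)\le\rho(\psi)\le\rho(\varphi)\le mR(\varphi)$. So $\alpha_\nu\le m\alpha_R$, and Corollary~\ref{cor:roc} applies. In (b), add the $m$ e-variables that dominate $E$ under the individual alternatives.

\emph{A common construction.} Fix $\eta\in(0,1/m)$. Let $t_j=j/m$ and, for $1\le j\le m$ and $t\in[0,1]$,
\[
s_j=\eta^{m-j},\qquad a_j=m/s_j,\qquad b_j(t)=s_j(t-t_{j-1})^+,\qquad b=\max_jb_j .
\]
We have $b_j(t_l)=0$ for $j>l$ and $b_j(t_l)\le\eta s_l$ for $j<l$. Therefore $b(t_l)=b_l(t_l)=1/a_l$. If $h$ is $b$ or some $b_j$, then $h(0)=0$ and $h'$ is nonnegative and nondecreasing. So every test $\psi$ on $[0,1]$ satisfies
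\begin{equation}\label{eq:np}
\int_0^1\psi\,h'\,dx\ge h\Bigl(\int_0^1\psi\,dx\Bigr).
\end{equation}
Let $I=[0,1]\cup\{\dagger\}$. In both examples below, $S$ is the first coordinate.

\emph{Sharpness in (a).} Let $\Omega=I\times\{0,1\}$, and let $Q$ be uniform on $[0,1]\times\{0\}$. Give $P_j$ the density $b_j'$ on $[0,1]\times\{0\}$. In addition, give $P_1$ the density $b'-b_1'$ on $[0,1]\times\{1\}$; this is nonnegative because $b$ is convex and equals the linear function $b_1$ on $[0,t_1]$. Put all remaining mass at $(\dagger,0)$.

By \eqref{eq:np}, a test of power $t$ has $\rho(\varphi)\ge b(t)$. The test $\ind\{S\in[0,t]\}$ attains this bound, so $S$ preserves power. Also, $\nu=P_1|_\cS$ has $\alpha_\nu=b$. The function $H=\sum_la_l\ind_{[0,t_l]\times\{0\}}$ satisfies $P_j(H)=\sum_la_lb_j(t_l)\le1+m^2\eta$ for each $j$. If $b\le c\alpha_R$ for some $R\in\Peff(\cF)$, then
\[
m=\sum_la_lb(t_l)\le cR(H)\le c(1+m^2\eta).
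\]
By Corollary~\ref{cor:roc}, $\kappa(S)\ge m/(1+m^2\eta)$.

\emph{Sharpness in (b).} Let $P$ have density $b'$ on $[0,1]$ and its remaining mass at $\dagger$. On $\Omega=I\times\{1,\dots,m\}$, let $P_l$ and $Q_l$ be the copies of $P$ and of the uniform law on $[0,1]$ placed on $I\times\{l\}$. Against $Q_l$ alone, $S$ is lossless: use $G(x)=E(x,l)$.

Now consider the e-variable $E(x,l)=a_l\ind\{x\in[0,t_l]\}$, and let $G=G(x)$ dominate it. The utility $\min(\cdot,a_l)$ gives $\int_0^1(G\wedge a_l)\,dx\ge a_lt_l$. Put $a_{m+1}=0$, so that $a_{l+1}\le\eta a_l$ for all $l$. The test $\psi_l=(G\wedge a_l-G\wedge a_{l+1})/a_l$ then has $\int_0^1\psi_l\,dx\ge t_l-\eta$. By \eqref{eq:np}, $P(\psi_l)\ge s_l(1/m-\eta)$. Hence
\[
\rho(G)=P(G)\ge\sum_la_lP(\psi_l)\ge m(1-m\eta).
\]
Letting $\eta\downarrow0$ proves sharpness in both cases. \qed

\subsection{Proof of Theorem~\ref{thm:adm}}\label{app:adm}

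Since $\mu$ is a mixture of alternatives, $G\succeq E$ implies $\E_\mu[u(G)]\ge\E_\mu[u(E)]$. Given $E\in\cE$, apply Lemma~\ref{lem:compact}, with $\cS=\cF$ and $c=1$, to the single set $D=\{G\in\cE:G\succeq E\}$. The limit $E^*$ belongs to $D$ by Fatou's lemma, and it maximizes $\E_\mu[u(\cdot)]$ over $D$. Any e-variable that dominates $E^*$ is also a maximizer, so by \eqref{eq:mid} it equals $E^*$ $\mu$-almost surely. Thus $E^*$ is admissible. It follows that $S$ is lossless if every admissible e-variable agrees $\mu$-almost surely with a member of $\cE_1(\cS)$.

Conversely, let $S$ be lossless and $E$ admissible, and take $G\succeq E$ in $\cE_1(\cS)$. Then $H=(G+E)/2$ dominates $E$, so $E\succeq H$. Hence $\E_\mu[u(H)]\le\E_\mu[u(E)]\le\E_\mu[u(G)]$, and \eqref{eq:mid} forces $G=E$ $\mu$-almost surely.

Finally, if $\mu$ dominates $\cP$, every nonnegative $\mu$-version of an e-variable is an e-variable. The criterion then says exactly that $\cS$ contains the $\sigma$-field generated by the admissible e-variables, up to $\mu$-null sets. \qed

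\subsection{Proof of Corollary~\ref{cor:lfd}}\label{app:lfd}

By monotone convergence, $\E_{P_0}[E]\le1$ for every $E\in\cE$. Suppose that all $L_Q$ are $\cS$-measurable. We check (ii) with $c=1$ for given $(Q_i,f_i)_{i\le k}$, and write $L=(L_{Q_i})_i$. Adding $\eta u$ to each $f_i$ changes either side by at most $k\eta$. We may therefore assume that the right derivatives $f_i'$ are positive and strictly decreasing. For $\lambda>0$ and $l\in[0,\infty)^k$, let
\[
h_\lambda(l)=\sup\Bigl\{x>0:\sum_il_if_i'(x)>\lambda\Bigr\},\qquad\sup\emptyset=0 .
\]
This maximizes $\sum_il_if_i(x)-\lambda x$ over $x\ge0$, where terms with $l_i=0$ are omitted. It is measurable and nondecreasing in $l$. For $l\ne0$ it decreases continuously from $\infty$ to $0$ as $\lambda$ runs through $(0,\infty)$.

With $C=\max_i(f_i(\infty)-f_i(1))$ we have $f_i'(x)\le C/(x-1)$ for $x>1$, so $h_\lambda(l)\le1+C\sum_il_i/\lambda$. By dominated and monotone convergence, some $\lambda$ gives $\E_{P_0}[h_\lambda(L)]=1$. The hypothesis makes $G=h_\lambda(L)$ an e-variable. For any $E\in\cE$, integrating
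\[
\sum_iL_{Q_i}f_i(E)-\lambda E\le\sum_iL_{Q_i}f_i(G)-\lambda G
\]
under $P_0$ gives $\sum_i\E_{Q_i}[f_i(E)]\le\sum_i\E_{Q_i}[f_i(G)]$. This is (ii).

Conversely, let $S$ be lossless, fix $Q$, and put $\gamma=\E_{P_0}[\sqrt{L_Q}]$. By hypothesis $E=\sqrt{L_Q}/\gamma$ is an e-variable. Take $G\succeq E$ in $\cE_1(\cS)$. The utility $-1/x$ gives $\E_{P_0}[L_Q/G]\le\gamma^2$, where the ratio is zero on $\{L_Q=0\}$. Hence
\[
\E_{P_0}\Bigl[\bigl(\sqrt{L_Q/G}-\gamma\sqrt G\bigr)^2\Bigr]\le\gamma^2-2\gamma^2+\gamma^2=0,
\]
so $L_Q=\gamma^2G^2$ $P_0$-almost surely. \qed

\end{document}
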